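# Dataflow Optimization for Unordered Goals: Approximation Schemes and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among the most specific generalizations of unordered goals, those with the fewest variables retain the most shared dataflow. Yernaux and Vanhoof showed that finding one is NP-hard. We consider any fixed number of goals whose atoms have bounded size over a finite signature and whose variable-sharing graphs exclude a fixed minor. For such goals we approximate the optimum within $1+\varepsilon$ in time $f(\varepsilon)N^{O(1)}$, where $N$ is the input size, however often a variable occurs. Unless P = NP, neither the restriction on atoms nor the one on graphs can be dropped.

The algorithm rests on a structural theorem: some nearly optimal generalization has only components of bounded size. For two goals the bound is computable and the scheme is uniform. For three or more goals our scheme is non-uniform, and we prove that the bound is not a computable function of its parameters. The reason is a contrast in the number of variables per copy needed to generalize many copies of given goals. For two function-free goals this rate is a computable rational number. For three, by a reduction from a theorem of Bowen, Chapman, Lubotzky and Vidick, no algorithm can estimate it to a prescribed precision.

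## 1 Motivation and Objectives

To anti-unify program fragments is to find one pattern of which each contains an instance. When the fragments are sets of atoms, the pattern depends on which atoms are put together. Take $\{p(X),q(X)\}$ and $\{p(A),q(A),q(B)\}$. Both $\{p(U),q(U)\}$ and $\{p(U),q(V)\}$ keep as many symbols as possible, but only the first records that $p$ and $q$ act on the same value. Such information matters when generalizations are used to detect clones or to extract shared procedures.

Anti-unification goes back to Plotkin [15] and is surveyed in [5]. For unordered goals, Yernaux and Vanhoof [20] computed largest and most specific generalizations in polynomial time. They called the further task of minimizing the number of variables *dataflow optimization*, and proved it NP-hard. Their tractable abstraction, $k$-swap stability [19, 20], addresses a different problem, in which substitutions must be injective. That problem is a form of maximum common subgraph, for which Rautenbach and Werner [16] gave an additive approximation scheme on forests. We know of no earlier approximation guarantee for dataflow optimization.

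Two questions arise from [20]. Can nearly all the shared dataflow of well-structured goals be recovered efficiently? And, since that work treats two goals and expects its ideas to carry over to more, does the number of goals matter?

The usual tool for the first question is the layering technique of Baker [2] and its extension to minor-free graphs [6]. It does not suffice here. Any atom may be paired with any similar atom of the other goal, and an optimal generalization of two planar goals can be an expander (Example 6).

Our contributions are as follows. After the definitions of Section 2, Section 3 shows that any generalization of a fixed number of minor-free goals with finitely many atom shapes can be rebuilt from components of bounded size, at the price of a factor $1+\varepsilon$ in its number of variables. Section 4 derives an approximation scheme for such goals. It covers all four variants of dataflow optimization proved hard in [20]. Section 5 answers the second question: the asymptotic cost of generalizing repeated goals is given by a linear program for two goals, and is uncomputable for three. The reduction behind this last result is given in the text, and the other proofs are in the appendices.

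## 2 Preliminaries

A *goal* is a finite set of atoms. It is *flat* if all arguments are variables. We write $\mathit{vars}(G)$ for the set of variables of $G$.

**Definition 1.** We write $H\sqsubseteq G$ if some substitution $\theta$ sends the atoms of $H$ to pairwise distinct atoms of $G$. We write $H\preceq G$ if moreover $\theta$ sends variables to variables, not necessarily injectively. The symbol $\leqslant$ stands for either relation.

A *common generalization* of $G_1,\dots,G_k$ is a goal $H$ with $H\leqslant G_i$ for all $i$. It is *largest* (an lcg) if it has the most atoms, and *most specific* (an msg) if it has the most occurrences of non-variable symbols. MSG-MIN and LCG-MIN ask for an msg, respectively an lcg, with the fewest variables.

The definition in [20] only asks that $H\theta\subseteq G$. Distinctness of the images is implicit in the algorithms and examples there, and without it generalizations could be arbitrarily large. Our results hold for both relations. On flat goals the four resulting problems coincide.

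A common generalization always comes with its substitutions $\theta_1,\dots,\theta_k$. The *value* of a variable $V$ is $(V\theta_1,\dots,V\theta_k)$. Variables with equal values can be merged, so minimizing variables amounts to minimizing distinct values.

**Definition 2.** The *skeleton* of an atom is obtained by replacing each variable occurrence by a placeholder. A *vocabulary* is a finite set $\Sigma$ of skeletons. We let $r\geq1$ bound the number of symbols, placeholders included, in each of them.

Atoms of bounded size over a finite signature thus have their skeletons in a vocabulary. An atom is *linear* if no variable occurs twice in it. We will often use the following observation.

> (∗) If some atom with skeleton $\mathsf s$ generalizes some atom with skeleton $\mathsf s'$, then a linear atom with skeleton $\mathsf s$ generalizes every atom with skeleton $\mathsf s'$.

**Definition 3.** The *dataflow graph* of a goal has its variables as vertices, two being adjacent when they occur in a common atom. The *components* of the goal are the classes of atoms connected through shared variables. A graph is *$c$-fragile* if, for every $a\geq2$, its vertices can be split into $a$ sets such that deleting any one of them leaves treewidth at most $ca$. We apply graph terminology to goals through their dataflow graphs.

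Graphs of treewidth at most $c$ are $c$-fragile. For each graph $M$ there is a $c$ such that all $M$-minor-free graphs are $c$-fragile, and the partitions can be found in polynomial time, with an exponent depending only on $M$ [6].

An *elimination forest* of a graph is a rooted forest on its vertices in which every edge of the graph joins a node to one of its ancestors. The variables of an atom then lie on one path from a root. The *height* is the largest number of nodes on such a path. The second part of the next lemma is essentially due to Dvořák and Sereni [8].

**Lemma 4.** *Let $G$ be a $c$-fragile goal over $\Sigma$ and let $\eta>0$.*

1. *If $H\leqslant G$ and $H$ has $v\geq1$ variables, then $|H|\leq Cv$, where $C$ is computable from $\Sigma$ and $c$.*
2. *There is a nonempty list of subsets of $\mathit{vars}(G)$ such that each variable lies in at most a fraction $\eta$ of them, and deleting any one of them from the dataflow graph leaves an elimination forest of height at most $h$. Both $h$ and the length of the list are computable from $c$ and $\eta$. Given the partitions of Definition 3, the sets and forests can be found in time $f(c,\eta)N^{O(1)}$, with $f$ computable.*

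## 3 Generalizations with Small Components

The following theorem is the basis of our algorithm.

**Theorem 5.** *For every vocabulary $\Sigma$, all $k\geq2$, $c\geq1$ and $\varepsilon>0$, there is an integer $L$ with the following property. Let $H$ be a common generalization of $c$-fragile goals $G_1,\dots,G_k$ over $\Sigma$. Then they have a common generalization $H'$ such that*

- *$H'$ and $H$ have the same multiset of skeletons,*
- *each component of $H'$ has at most $L$ atoms, and*
- *$|\mathit{vars}(H')|\leq(1+\varepsilon)|\mathit{vars}(H)|$.*

*For $k=2$, such an $L$ is computable from $\Sigma$, $c$ and $\varepsilon$.*

By the first property, $H'$ is an msg or an lcg whenever $H$ is. In general $H'$ cannot be obtained by cutting $H$ into pieces.

**Example 6.** Take a 3-regular bipartite multigraph with $n$ vertices on each side. Let $H$ contain $p(A_a,E_e)$ and $q(B_b,E_e)$ for every edge $e=ab$. Form $G_1$ by identifying all the $B_b$, and $G_2$ by identifying all the $A_a$. These two goals are planar and, up to renaming, depend only on $n$.

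Every msg needs $n$ variables for the first arguments of $p$, another $n$ for those of $q$, and $3n$ for the second arguments. Hence $H$ is optimal. If the multigraph is an expander, cutting $H$ into bounded pieces creates $\Omega(n)$ new variables. Yet $n$ disjoint triple edges give an equally good msg whose components have six atoms.

The difficulty comes from variables with many occurrences. We first deal with the case where there are only boundedly many of them.

**Definition 7.** A *template* is a goal whose variables are divided into *local* and *global* ones, with a local variable in every atom. A *copy* of it has fresh local variables and the same global ones.

Given finite lists of templates $\mathcal T_1,\dots,\mathcal T_k$, an *assembly* consists of goals $G_i$, each a union of copies of templates from $\mathcal T_i$, together with a common generalization $H$. Its *size* is the total number of copies, and its *cost* is $|\mathit{vars}(H)|$.

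The *class* of an atom of $H$ is the tuple formed by its skeleton and those of its $k$ images. The *census* of $H$ counts its atoms in each class. The *profile* of the assembly lists the census and the number of copies of each template on each side.

**Lemma 8.** *For all $\mathcal T_1,\dots,\mathcal T_k$ and $\delta>0$ there is an $L_0$ with the following property. For every assembly $\mathcal A$ of size $n$ there are assemblies of size at most $L_0$ whose costs sum to at most $\mathrm{cost}(\mathcal A)+\delta n$, and whose profiles sum to within $\delta n$ of the profile of $\mathcal A$ in $\ell_1$. For $k=2$, such an $L_0$ is computable.*

For general $k$ the proof uses compactness, as in Alon's observation on local statistics of bounded-degree graphs [14, Chapter 19]. For $k=2$ it uses gluing equations in the spirit of Leighton's covering theorem [13].

To deduce Theorem 5, we identify widely shared variables that are used in nearly the same proportions, until boundedly many remain. We apply Lemma 8 to these folded goals, and then place each small assembly back into the original goals at a random location. The folding is related to the approximation of shallow structures by bounded ones due to Romero, Wrochna and Živný [17]. Here it must also respect the rule that each atom is used at most once.

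## 4 An Approximation Scheme for Dataflow Optimization

On goals with shallow elimination forests, generalizations with small components can be optimized exactly.

**Lemma 9.** *Let $G_1,\dots,G_k$ be goals over $\Sigma$, given with elimination forests of height at most $h$, and let $L\geq1$. Among their msg's (or lcg's) whose components have at most $L$ atoms, one with the fewest variables can be found in time $f(\Sigma,k,h,L)N^{O(1)}$, with $f$ computable.*

Algorithm 1 reduces the general case to this one.

> **Algorithm 1.** Approximate dataflow optimization
>
> 1. Take $L$ from Theorem 5 for $\varepsilon/2$, and $C$ from Lemma 4. Put $\eta=\varepsilon/(2Ckr^2)$.
> 2. Compute the list of Lemma 4 for each $G_i$.
> 3. For each choice of sets $X_1,\dots,X_k$ from these lists:
>    - obtain $G_i'$ from $G_i$ by replacing each occurrence of a variable of $X_i$ by a fresh variable;
>    - apply Lemma 9 to $G_1',\dots,G_k'$.
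> 4. Return the result with the fewest variables.

**Theorem 10.** *Fix a vocabulary $\Sigma$, an integer $k\geq2$ and a graph $M$. For every $\varepsilon>0$, MSG-MIN and LCG-MIN on $k$ $M$-minor-free goals over $\Sigma$ can be approximated within $1+\varepsilon$ in deterministic time $f(\varepsilon)N^{d}$, where $d$ depends only on $M$. For $k=2$, a single algorithm takes $\varepsilon$ as input, and $f$ is computable.*

The output is an exact msg or lcg. Only its number of variables is approximate. For $k\geq3$ the integer $L$ must be supplied for each $\varepsilon$, so the scheme is non-uniform.

**Proposition 11.** *For two goals, unless P = NP:*

1. *MSG-MIN and LCG-MIN have no exact polynomial-time algorithm on flat planar goals with one unary and one binary predicate;*
2. *they have no polynomial-time approximation scheme on arbitrary flat goals with these predicates, even if one dataflow graph is a star;*
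3. *if atoms may have unbounded size, MSG-MIN has no polynomial-time constant-factor approximation, even over a finite signature and with edgeless dataflow graphs.*

Assuming P ≠ NP, a minor-closed class of dataflow graphs therefore admits approximation schemes over all vocabularies if and only if it is not the class of all graphs.

## 5 From Two Goals to Three

Theorem 5 gives a computable bound only for two goals. To see that this is unavoidable, we study goals that repeat one fragment.

**Definition 12.** For a flat template $T$, let $T^{(n)}$ be the union of $n$ copies of $T$. For flat templates $T_1,\dots,T_k$, let $v(n)$ be the least number of variables in an msg of $T_1^{(n)},\dots,T_k^{(n)}$. Their *variable rate* is $\nu=\lim_n v(n)/n$.

The number of atoms in such an msg is proportional to $n$, so msg's for $n$ and $n'$ combine into one for $n+n'$. Hence $v$ is subadditive, and the limit exists and equals $\inf_n v(n)/n$.

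For example, take $\{p(A,X)\}$ and $\{p(B,Y)\}$. If the global variables are $A$ and $B$, then $v(n)=n+1$ and $\nu=1$. If they are $A$ and $Y$, then $v(n)=2n$ and $\nu=2$.

**Proposition 13.** *The variable rate of two flat templates is rational and can be computed exactly.*

With three goals, the correspondences between copies can be composed around a triangle, which lets us express relations between permutations.

A *subgroup test* consists of a finite set $S$, a finite subset $K$ of the free group $F(S)$, and a function $D:2^K\to\mathbb Q\cap[0,1]$. For a homomorphism $\varphi:F(S)\to\mathrm{Sym}(n)$, put $\mathrm{Fix}_\varphi(x)=\{w\in K:\varphi(w)x=x\}$. The *sofic value* of the test is
$$\mathrm{val}=\sup_{n,\varphi}\ \frac1n\sum_{x=1}^nD(\mathrm{Fix}_\varphi(x)).$$
In [3] a test is a rational distribution over finitely many Boolean functions of this kind, and $D$ is their average. We use the following result, which underlies the refutation of the Aldous–Lyons conjecture.

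**Theorem 14** (Bowen, Chapman, Lubotzky and Vidick [3]; Bowen, Chapman and Vidick [4]). *No algorithm, given a subgroup test and a rational $\varepsilon>0$, computes its sofic value to within $\varepsilon$.*

**Theorem 15.** *From a subgroup test one can compute three flat templates and positive integers $A,B$ such that $\nu=A-B\cdot\mathrm{val}$. Consequently no algorithm, given three flat templates with arbitrary predicates and a rational $\varepsilon>0$, computes their variable rate to within $\varepsilon$.*

*Proof.* Enlarge $K$ so that it contains $1$, $S$ and $S^{-1}$ and is closed under suffixes of reduced words. The function $D$ ignores the new words. Choose $B\geq1$ such that $\ell=B(1-D)$ takes integer values.

**Predicates.** The templates $T_1,T_2,T_3$ use two sorts of predicates. Every atom has a local variable of its own as first argument. Number the copies of each template from $1$ to $n$.

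- A *plain* predicate $p$ occurs once in each template. An msg generalizes its atom in copy $x$ of $T_1$ together with those in copy $\alpha_p(x)$ of $T_2$ and copy $\gamma_p(x)$ of $T_3$. We write $\gamma_p=\beta_p\alpha_p$. The permutations $\alpha_p$ and $\beta_p$ are arbitrary.
- A *table* predicate $p$ occurs once in $T_1$, once in $T_2$, and once in $T_3$ for each element of a nonempty set of *rows*. An msg chooses an arbitrary permutation $\alpha_p$ as above, and an arbitrary row $\rho_p(x)$ for every $x$.

The choices for different predicates are independent. The first arguments contribute exactly $n$ values per predicate.

**Comparisons.** A *comparison* of predicates $p$ and $q$, possibly equal, adds one argument to $p$ and one to $q$. They are filled according to one line of the table below. Here $X,Y,Z$ are local variables used only for this comparison, $O$ and the $O_j$ are global, and $f,g$ are functions on rows.

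| Functions compared | $T_1$ | $T_2$ | $T_3$ |
|---|---|---|---|
| $\alpha_p$ and $\alpha_q$ | $X$ | $Y$ | $O$ |
| $\beta_p$ and $\beta_q$ (plain) | $O$ | $Y$ | $Z$ |
| $\gamma_p$ and $\gamma_q$ (plain) | $X$ | $O$ | $Z$ |
| $f\rho_p$ and $g\rho_q$ (table) | $X$ | $O$ | $O_{f(\text{row})}$ in $p$, $O_{g(\text{row})}$ in $q$ |
| $f\rho_p\alpha_p^{-1}$ and $g\rho_q\alpha_q^{-1}$ (table) | $O$ | $Y$ | as in the previous line |

In each case the values of a new argument form the graph of the corresponding function on $\{1,\dots,n\}$. A comparison therefore contributes $n$ values, plus one for each point where the two functions differ. Different comparisons contribute different values.

**Construction.** Take a plain predicate $t_{u,w}$ whenever $u,w,uw\in K$, and write $\alpha_{u,w},\beta_{u,w},\gamma_{u,w}$ for its permutations. Take a table predicate $e_w$ for each $w\in K$, whose rows are all maps $\lambda:K\to\{1,\dots,2|K|+1\}$. Put $U(\lambda)=\{w:\lambda(w)=\lambda(1)\}$.

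The *hard* comparisons are:

1. $\alpha_{u,w}$ with $\alpha_{1,w}$, $\ \beta_{u,w}$ with $\beta_{u,1}$, and $\gamma_{u,w}$ with $\gamma_{1,uw}$;
2. $\alpha_{e_w}$ with $\alpha_{1,w}$, and $\rho_{e_w}$ with $\rho_{e_1}$;
3. the $w$-entry of $\rho_{e_w}\alpha_{e_w}^{-1}$ with the $1$-entry of $\rho_{e_1}\alpha_{e_1}^{-1}$.

Each is included $W=RB(|K|+1)$ times, where $R=|K|(14\max_{w\in K}|w|+4)$.

We also compare $\alpha_{1,w}$ with $\alpha_{1,1}$, $B$ times for each $w\in K$. Finally, for $j=1,\dots,B(|K|+1)$, we compare $f_j\rho_{e_1}$ with the constant $0$. Here $f_j(\lambda)$ is $1$ if $B|U(\lambda)|+\ell(U(\lambda))\geq j$, and $0$ otherwise.

After renumbering the copies of $T_2$ and $T_3$, we may assume $\alpha_{1,1}=\beta_{1,1}=\mathrm{id}$. Put $\sigma_w=\alpha_{1,w}$ and $\lambda_x=\rho_{e_1}(x)$. Let $E$ be the total number of disagreements in the hard comparisons, without the multiplicity $W$. Let $A_0$ be the number of predicates plus the total number of comparisons. The number of values is then
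$$A_0n+WE+\sum_x\psi(x),\qquad \psi(x)=B\,|\{w:\sigma_wx\neq x\}|+B|U(\lambda_x)|+\ell(U(\lambda_x)).$$
We claim that
$$v(n)=(A_0+B|K|)\,n+\min_{\varphi}\sum_x\ell(\mathrm{Fix}_\varphi(x)).\tag{1}$$

**Upper bound.** Given $\varphi$, join $x$ to $\varphi(w)x$ whenever $w\in K$ and these points differ. This graph has degree at most $2|K|$, so it has a proper colouring $\chi$ with $2|K|+1$ colours. Set $\alpha_{u,w}=\alpha_{e_w}=\varphi(w)$ and $\beta_{u,w}=\varphi(u)$. At $x$, give every table predicate the row $w\mapsto\chi(\varphi(w)x)$. Then $E=0$ and $U(\lambda_x)=\mathrm{Fix}_\varphi(x)$, so $\psi(x)=B|K|+\ell(\mathrm{Fix}_\varphi(x))$.

**Lower bound.** Take any msg. Let $d$ count the points at which two permutations differ. This metric is invariant under composition on either side. The comparisons in item 1 give, in turn,
$$d(\gamma_{1,w},\sigma_w)\leq E,\qquad d(\gamma_{u,w},\sigma_{uw})\leq2E,\qquad d(\beta_{u,1},\sigma_u)\leq3E,\qquad d(\beta_{u,w},\sigma_u)\leq4E.$$
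Since also $d(\alpha_{u,w},\sigma_w)\leq E$, we obtain $d(\sigma_u\sigma_w,\sigma_{uw})\leq7E$.

Define $\varphi$ by $\varphi(s)=\sigma_s$ for $s\in S$. As $\sigma_1=\mathrm{id}$, we have $d(\sigma_{s^{-1}},\varphi(s^{-1}))\leq7E$. Induction on length then gives $d(\sigma_w,\varphi(w))\leq14|w|E$ for all $w\in K$.

Put $\chi(x)=\lambda_x(1)$. For each $w$, the equality $\lambda_x(w)=\chi(\sigma_wx)$ fails for at most $4E$ points. This follows from the two comparisons of item 2, the comparison of item 3, and the comparison of $\alpha_{e_1}$ with the identity.

Thus all but at most $RE$ points $x$ satisfy $\sigma_wx=\varphi(w)x$ and $\lambda_x(w)=\chi(\sigma_wx)$ for every $w\in K$. At such a point $\mathrm{Fix}_\varphi(x)\subseteq U(\lambda_x)$. Since $0\leq\ell\leq B$,
$$\psi(x)=B|K|+B\,|U(\lambda_x)\setminus\mathrm{Fix}_\varphi(x)|+\ell(U(\lambda_x))\ \geq\ B|K|+\ell(\mathrm{Fix}_\varphi(x)).$$
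At any other point, $\psi(x)$ falls short of this bound by at most $B(|K|+1)$. The total shortfall is at most $WE$, which proves (1).

Dividing (1) by $n$ and taking the infimum gives $\nu=A-B\cdot\mathrm{val}$ with $A=A_0+B|K|+B$. The second assertion follows from Theorem 14. ∎

**Corollary 16.** *For each $k\geq3$, no computable function of $\Sigma$, $c$ and $\varepsilon$ can serve as $L$ in Theorem 5, even for msg's of flat goals of treewidth at most $c$.*

## 6 Conclusions and Future Work

For a fixed vocabulary and a fixed number of goals, dataflow optimization can be approximated arbitrarily well on every proper minor-closed class. Small components suffice for any fixed number of goals. How small they can be is computable for two goals and uncomputable from three onwards.

Our constants are far too large for practical use, and good bounds on $L$ for two goals would be valuable. Corollary 16 lets the vocabulary and the treewidth vary, and it concerns $L$ rather than all possible algorithms. It therefore leaves open whether three goals admit a uniform approximation scheme by some other method. It is also open whether their variable rate can be computed within a fixed constant factor.

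## A Proof of Lemma 4

**Part 1.** Subgraphs of $c$-fragile graphs are $c$-fragile. With $a=3$, every edge survives one of the three deletions, so such a graph on $n$ vertices has at most $9cn$ edges. The variables of $G$ can therefore be ordered so that each has at most $18c$ earlier neighbours. Each variable is then the last variable of at most $|\Sigma|(18c+1)^r$ atoms, and at most $|\Sigma|$ atoms are ground. The image of $H$ has $|H|$ atoms and at most $rv$ variables, which gives the bound.

**Part 2.** Take the partition into $a=\max(2,\lceil2/\eta\rceil)$ sets and delete any one of them. Extend what remains to a chordal graph with clique number at most $w+1$, where $w=ca$ [10]. Put $b=\max(2,\lceil2w/\eta\rceil)$.

We show by induction on $j$ that a chordal graph with clique number at most $j+1$ has a list of $b^j$ sets such that each vertex lies in at most a fraction $j/b$ of them, and each deletion leaves an elimination forest of height at most $b^j$. For $j=0$, take the empty set.

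For $j\geq1$, take breadth-first layers in each component. By [12], each layer is chordal with clique number at most $j$. Moreover, any connected subgraph lying strictly below a layer has a clique as its neighbourhood in that layer.

Apply induction to the disjoint union of the layers. Unite each resulting set with each of the $b$ residue classes of layers modulo $b$. After deleting such a union, every component spans fewer than $b$ layers. Build its forest from the lowest layer upwards. The neighbours of each lower component in the next layer form a clique, so they lie on one path of that layer's forest, below which the component's tree can be attached. The height is at most $b\cdot b^{j-1}$.

Taking $j=w$ and ranging over the $a$ initial deletions gives $ab^w$ sets. Each variable lies in a fraction at most $1/a+w/b\leq\eta$ of them. All steps are effective within the stated time. ∎

## B Proof of Lemma 8 and Proposition 13

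**Any number of goals.** Let $z(\mathcal A)$ be the profile of $\mathcal A$ with its cost appended. There is a constant $R$ such that $\|z(\mathcal A)\|_1\leq R\cdot\mathrm{size}(\mathcal A)$. The vectors $z(\mathcal A)/\mathrm{size}(\mathcal A)$ of nonempty assemblies thus form a bounded set in finite dimension. Choose finitely many assemblies whose vectors form a $\delta/2$-net of this set, and let $L_1$ be their largest size.

Take $L_0\geq\max(L_1,2RL_1/\delta)$. If $\mathcal A$ has size $n\leq L_0$, use $\mathcal A$ itself. Otherwise take the nearest member $\mathcal B$ of the net, $\lfloor n/\mathrm{size}(\mathcal B)\rfloor$ times. The error in $z$ is at most $\delta n/2+RL_1\leq\delta n$.

**Two goals.** A *link* between a left and a right template consists of one atom of each and a skeleton whose linear atom generalizes both. It determines the values $(t_1,t_2)$ at the placeholders of that skeleton. A *form* is a pair of templates with a nonempty set of links, no two of which use the same atom. A left or right *layout* is a template of that side, with a set of forms that use disjoint sets of its atoms.

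In an assembly, the atoms of $H$ sent into a given pair of copies determine a form, if there are any. Each copy therefore has a layout. The vector $x$ counting the copies with each layout is *balanced*: every form occurs equally often on the left and on the right. The profile of the assembly is a linear function of $x$.

We give each layout a price.

- For a left layout, count the distinct values $(t_1,t_2)$ in its links such that $t_1$ contains a local variable. Right local variables from different forms are treated as distinct.
- For a right layout, count the distinct values such that $t_2$ contains a local variable and $t_1$ does not.

Let $\pi(x)$ be the total price, and let $Q$ be the number of possible values containing no local variable. A value containing a local variable is counted for exactly one copy. Hence an assembly with vector $x$ has cost at least $\pi(x)$.

Conversely, let $x$ be a balanced vector of nonnegative integers. Create the corresponding copies, and match the left and right occurrences of each form arbitrarily. Create one atom per link, using one variable per value. Two forms may end up joining the same pair of copies, but this can only merge values. The resulting assembly has the profile prescribed by $x$ and cost at most $\pi(x)+Q$.

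The nonnegative balanced vectors form a pointed rational cone. Its integer points are generated by a finite, computable Hilbert basis [18, Section 16.4]. Choose $L_1\geq2Q/\delta$ at least as large as the coordinate sum of every basis vector, and put $L_0=2L_1$.

If $n\leq L_0$, again use $\mathcal A$. Otherwise write $x$ as a sum of basis vectors. Collect them into groups of size at most $L_0$, all but one of size at least $L_1$. There are at most $2n/L_1$ groups. Realizing them separately preserves the total profile and costs at most $\pi(x)+2Qn/L_1\leq\mathrm{cost}(\mathcal A)+\delta n$. This proves Lemma 8.

**The rate.** Suppose each side has one flat template, and let $m_1$ be the number of atoms in an msg of the two templates. Minimize $\pi(x)$ over real balanced $x\geq0$ with total weight $1$ on each side and a weighted number of links equal to $m_1$ on the left. Let $\mu$ be the optimum of this rational linear program.

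The two bounds above give $v(n)\geq n\mu$ for all $n$, and $v(n)\leq n\mu+Q$ whenever $n$ clears the denominators of an optimal solution. Hence $\nu=\mu$. ∎

## C Proof of Theorem 5

Let $H$ have $m$ atoms and $v$ variables. If $v=0$, take $H'=H$. Otherwise $m\leq Cv$ by Lemma 4. Replace each $G_i$ by $H\theta_i$. To *discard* an atom means to remove an atom of $H$ together with its $k$ images.

Let $0<\eta<1$. In this proof the constants in $O(\cdot)$ depend only on $k$ and $r$.

**Parameters.** Take $h$ from Lemma 4. For an integer $s\geq1$ put
$$\beta=|\Sigma|(s+h)^r,\qquad\delta=\frac{\eta}{h\beta}.$$
Steps 1 and 2 below define a set of $q$ possible kinds and a finite list of possible templates. Both depend only on $\Sigma,h,s,\delta$. Let $L_0$ be given by Lemma 8 for $\delta$, with this list on every side. Choose an integer $s^+>s$ such that
$$s^+\geq2hr\beta/\eta\qquad\text{and}\qquad s^+\geq4khrqL_0/\delta^2.\tag{2}$$

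Set $s_0=1$, $s_{j+1}=s_j^+$ and $J=\lceil1/\eta\rceil$. Let $L$ be the maximum of $s_J$ and of the numbers $\beta L_0$ for $s=s_0,\dots,s_{J-1}$. For $k=2$ all these quantities are computable. If $m\leq L$ we take $H'=H$, so assume $m>L$.

**Step 1: hubs and gadgets.** By Lemma 4 and averaging, after discarding $O(\eta m)$ atoms each $G_i$ has an elimination forest of height at most $h$, with at most $rm$ nodes. Fix these forests. The *weight* of a node is the number of nodes in its subtree.

The images of an atom contain at most $kr$ variables. So for some $j<J$, at most $kr\eta m$ atoms have an image containing a variable of weight in $(s_j,s_{j+1}]$. Discard these atoms and put $s=s_j$.

Fix a side $i$. Call a node of weight above $s^+$ a *hub*. Hubs are closed under taking ancestors. There are at most $hrm/s^+$ of them, since subtrees rooted at the same depth are disjoint.

Join the hubs into a tree by adding a dummy root of depth $0$. Below each node of this tree, attach a dummy path reaching depth $h$, and call its end a *host*. As $m>s^+$, there are at most $2hrm/s^+$ hosts.

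An atom all of whose variables are hubs has these variables on the path to some host. There are at most $\beta$ such atoms per host, hence at most $\eta m$ by (2). Discard them, on every side.

Each remaining atom of $G_i$ has variables in exactly one maximal subtree of weight at most $s$. The nonempty sets of atoms obtained from these subtrees are the *gadgets*. A gadget has at most $\beta$ atoms, and it shares only hubs with other gadgets.

Assign each gadget to the host attached to the lowest hub above its subtree, or to the root's host if there is none. All hubs of the gadget lie on the path to that host. Its *kind* is obtained by replacing its hubs by their depths and numbering its other variables within $\{1,\dots,s\}$. If no atoms remain, go directly to Step 4 with $H''=\emptyset$.

**Step 2: folding.** Choose a gadget of $G_i$ uniformly at random. Let $X_0,\dots,X_h$ be the path to its host and let $\kappa$ be its kind. Ignore nodes that have probability zero.

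We colour the nodes from depth $h$ up to depth $1$, writing $\chi_j$ for the colour of $X_j$. At depth $j$, fix a partition of all possible laws of $(\chi_{j+1},\dots,\chi_h,\kappa)$ into finitely many cells of $\ell_1$-diameter at most $\delta$. The colour of a node $x$ is the cell containing this law conditioned on $X_j=x$. The sets of possible colours depend only on $q,h,\delta$.

The *label* of a node is the sequence of colours on the path to it. The label of a gadget is the label of its host together with its kind.

Now replace every hub by its label, viewed as a global variable. Each gadget becomes a copy of a template determined by its label. Templates with different labels are regarded as different.

No two atoms become equal, because the hubs of one gadget have different depths and different gadgets have different local variables. Composing the $\theta_i$ with these replacements therefore turns what remains of $H$ into an assembly of size at most $km$, with the same census.

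By Lemma 8 we obtain assemblies of size at most $L_0$, which we call *blocks*. Their total cost is at most $v+\delta km$, and their total profile differs from that of the folded assembly by at most $\delta km$.

**Step 3: unfolding.** Fix a side with $n_i\leq m$ gadgets. A *site* is a pair $y=(\text{host},\text{kind})$. Let $a_y$ be the number of gadgets at $y$.

For each block independently, draw a random partial map $\zeta$ from node labels to nodes. The empty label goes to the root. The label $(c_1,\dots,c_j)$ goes to a node drawn from the law of $X_j$ conditioned on
$$X_{j-1}=\zeta(c_1,\dots,c_{j-1})\quad\text{and}\quad\chi_j=c_j.$$
If this event is impossible, $\zeta$ is undefined on that label and its extensions.

A copy in the block with label $(c_1,\dots,c_h,\kappa)$ *requests* a gadget at the site $(\zeta(c_1,\dots,c_h),\kappa)$. Let $d_y$ be the total number of requests at $y$. We show that $d$ is close to $a$.

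*The mean.* For $0\leq j\leq h$, define a law $P_j$ on sites, with an extra outcome for failure. Draw a uniform gadget, keep $X_j$ and $(\chi_{j+1},\dots,\chi_h,\kappa)$, and redraw the lower nodes by the rule for $\zeta$. Then $n_iP_h=a$, while $P_0$ is the law of the request made by the label of a uniform gadget.

In the experiments for $P_{j-1}$ and $P_j$, the node $x$ used at depth $j$ has the same law. Given $x$, the tuple $(\chi_{j+1},\dots,\chi_h,\kappa)$ has, in the second experiment, its law conditioned on $X_j=x$. In the first, its law is an average of such conditional laws over the children of the parent of $x$ that have the colour of $x$. These two laws are within $\delta$, and the remaining draws follow the same rule. Hence $\|P_{j-1}-P_j\|_1\leq\delta$.

The numbers of copies with each label differ from the numbers of gadgets by at most $\delta km$ in total. It follows that
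$$\|\mathbb E d-a\|_1\leq(h+k)\delta m.$$

*The deviation.* Each $d_y$ is a sum of independent variables in $[0,L_0]$, so its variance is at most $L_0\,\mathbb Ed_y$. There are at most $2km$ requests and at most $2hrqm/s^+$ sites. By the Cauchy–Schwarz inequality and (2),
$$\mathbb E\|d-\mathbb Ed\|_1\leq\sum_y\sqrt{L_0\,\mathbb Ed_y}\leq\sqrt{L_0\cdot2km\cdot\frac{2hrqm}{s^+}}\leq\delta m.$$

Fix an outcome with $\|d-a\|_1\leq(h+k+1)\delta m$. At each site, grant distinct gadgets to $\min(d_y,a_y)$ requests. At least $n_i-\|d-a\|_1$ copies are served, out of at most $n_i+\delta km$. So $O(h\delta m)$ copies are unserved. Remove the atoms of the blocks' generalizations that are sent into unserved copies. Over all sides this removes $O(\beta h\delta m)=O(\eta m)$ atoms.

Within a block, send each global variable to its image under $\zeta$, and the local variables of each served copy to those of its gadget. Since $\zeta$ respects parents and kinds record depths, this maps the copy bijectively onto the gadget. The map sends variables to variables, so composing with it preserves both generalization relations and all skeletons.

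Rename the blocks' remaining generalizations apart and let $H''$ be their union. It is a common generalization of $G_1,\dots,G_k$. Its components have at most $\beta L_0\leq L$ atoms, it has at most $v+O(\eta m)$ variables, and its census is within $O(\eta m)$ of that of the original $H$.

**Step 4: repair.** In each class where $H''$ has more atoms than the original $H$, delete the excess. In each class where it has fewer, add linear atoms with fresh variables.

The original $H$ shows that each $G_i$ has enough atoms of every skeleton for the resulting census. By (∗), the new atoms can therefore be sent to distinct unused atoms. Each new atom is a component by itself and has at most $r$ variables.

The result $H'$ has the census of $H$, and at most $v+O(\eta m)\leq(1+O(C\eta))v$ variables. A small enough $\eta$ proves the theorem. ∎

## D Proof of Lemma 9

The *dual graph* of an integer program has the constraints as vertices, two being adjacent if they share an unknown. By [11], a program whose matrix entries are at most $a$ in absolute value, and whose dual graph has an elimination forest of height at most $t$, can be solved in time $g(a,t)$ times a fixed polynomial in its size, with $g$ computable.

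Add a dummy root to each forest. Place every atom at its lowest variable, and ground atoms at the root. Each node receives boundedly many atoms.

For a node $x$, an *$x$-pattern* is a nonempty list of at most $L$ atoms over $\Sigma$. Each of its variables is $x$, an ancestor of $x$, or *free*. Patterns are taken up to reordering and renaming of free variables.

A *recipe* at $x$ is a nonempty list of ingredients with at most $L$ atoms in total. Each ingredient is an atom placed at $x$ or an $x$-pattern. Its *product* is obtained by concatenating the ingredients, with their free variables renamed apart, and then declaring $x$ free. The product is a pattern for the parent of $x$. At a root, all its variables are free. There are boundedly many patterns and recipes per node.

The program has a nonnegative integer unknown for each recipe at each node, counting its uses. At each node $x$ we require that:

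- each atom placed at $x$ is used at most once;
- each $x$-pattern is used at most as often as the children of $x$ produce it.

There is a further unknown for each tuple $(K,P_1,\dots,P_k)$, up to renaming, where $K$ is a nonempty goal with at most $L$ atoms, each $P_i$ is a pattern with only free variables, and $K\leqslant P_i$. The *top constraints* say that these tuples use each pattern on side $i$ at most as often as the root of that side produces it.

**From solutions to generalizations.** By induction from the leaves, every product made at $x$ has a map from its free variables to variables of $G_i$ that sends its atoms to atoms placed in the subtree of $x$. The image atoms are pairwise distinct across all products made at $x$. Two free variables may have the same image, which Definition 1 permits. Hence the selected goals $K$, renamed apart, form a common generalization with components of at most $L$ atoms.

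**From generalizations to solutions.** Take such a generalization, and let $P$ be the image in $G_i$ of one of its components. Let $P_x$ consist of the atoms of $P$ placed in the subtree of $x$, with the variables of that subtree declared free. If $P_x$ is nonempty, it is the product of the atoms of $P$ placed at $x$ and the nonempty $P_y$ for the children $y$ of $x$. Indeed, different children have disjoint free variables. Counting these recipes over all components gives a solution.

**Objective and running time.** Let $\omega(K)$ be the number of non-variable symbol occurrences in $K$ for MSG-MIN, and $|K|$ for LCG-MIN. Maximize the sum of
$$(r|G_1|+1)\,\omega(K)-|\mathit{vars}(K)|$$
over the selected goals. This maximizes the total of $\omega$ first and minimizes the number of variables second. By (∗), some msg and some lcg have only one-atom components. The optimum is therefore the required generalization.

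Each unknown occurs only in the constraints of one node and its parent, where the top constraints act as a common parent of the roots. There are boundedly many constraints at each node, and the matrix entries are at most $L$ in absolute value. The cited algorithm applies. ∎

## E Proof of Theorem 10

Each $G_i'$ in Algorithm 1 has an elimination forest of height at most $h+r$. To obtain it, hang the fresh variables of each atom as a path below the atom's lowest other variable, or as a new tree if there is none.

We have $G_i'\preceq G_i$, and the two goals have the same multiset of skeletons. By (∗), an msg or lcg of the $G_i'$ is also one of the $G_i$. The output is therefore valid.

Let $v$ be the optimum. Theorem 5 gives an msg or lcg $H'$ with components of at most $L$ atoms and at most $(1+\varepsilon/2)v$ variables. If $v=0$, then $H'$ is ground and generalizes all the $G_i'$.

Otherwise $|H'|\leq Cv$. For some choice of $X_1,\dots,X_k$, at most $kr\eta Cv$ atoms of $H'$ have an image meeting one of these sets. Replace those atoms by linear atoms with fresh variables. The result generalizes the $G_i'$, still has small components, and has at most $kr^2\eta Cv=\varepsilon v/2$ additional variables. Lemma 9 finds a solution at least as good.

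The number of choices is independent of $N$. The running time and the claim for $k=2$ follow from [6], Lemmas 4 and 9, and Theorem 5. ∎

## F Proof of Proposition 11

For a graph with edge set $E$, let
$$G_1=\{q(A_e),\,p(A_e,B):e\in E\},\qquad G_2=\{q(Y_e):e\in E\}\cup\{p(Y_e,Z_u):u\in e\in E\}.$$
Every msg uses all of $G_1$. By symmetry, assume it pairs $q(A_e)$ with $q(Y_e)$. This gives $|E|$ values.

Call $e$ *exceptional* if $p(A_e,B)$ is paired with some $p(Y_{e'},Z_u)$ with $e'\neq e$. Each exceptional edge adds one value, and so does each vertex $u$ that is used. The used vertices, together with one end of each exceptional edge, form a vertex cover. Conversely, every vertex cover gives a pairing without exceptional edges. The optimum is thus $|E|$ plus the vertex cover number.

The dataflow graphs are a star and a subdivision of the given graph. Vertex cover is NP-hard on planar graphs [9], which proves part 1. It is APX-hard on cubic graphs [1], where every cover has at least $|E|/3$ vertices. This proves part 2.

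Part 3 is the set cover reduction of [20], with predicates encoded as terms. For sets $S_i$ covering $\{1,\dots,n\}$, take
$$G_1=\{p(s^j(0),V):1\leq j\leq n\},\qquad G_2=\{p(s^j(0),W_i):j\in S_i\}.$$
An msg keeps every non-variable symbol of $G_1$, so it pairs atoms with the same $j$. Its least number of variables is the size of a smallest cover. This is NP-hard to approximate within any constant [7]. ∎

## G Proof of Corollary 16

Repeating a goal does not change the common generalizations, so it suffices to treat $k=3$. Suppose that $L$ is computable, and let three flat templates and $\varepsilon>0$ be given.

The goal $T_i^{(n)}$ has an elimination forest consisting of a path of global variables, followed by $n$ branches that each carry the local variables of one copy. Its treewidth is thus at most $|\mathit{vars}(T_i)|$, and we can compute one $L$ valid for all $n$. Let $v_L(n)$ be the optimum over msg's with components of at most $L$ atoms. Then
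$$v(n)\leq v_L(n)\leq(1+\varepsilon)v(n).$$

Consider the program of Appendix D for these forests. No atom is placed at a global variable or at a root. The $n$ branches of each side are identical. Each has a finite, computable set of feasible assignments, because every use of a recipe ultimately consumes an atom.

Replace the branches of each side by one unknown per assignment, counting the branches that use it, and require these unknowns to sum to $n$. Require the generalization to have $nm_1$ atoms, where $m_1$ is the size of an msg of the templates, and minimize its number of variables.

This integer program computes $v_L(n)$. Its matrix and objective do not depend on $n$, and its right-hand side is $n$ times a fixed vector. Let $\mu$ be the optimum of its linear relaxation for $n=1$. Then $v_L(n)\geq n\mu$ for all $n$, with equality whenever $n$ clears the denominators of an optimal solution. Hence $\nu\leq\mu\leq(1+\varepsilon)\nu$.

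Since $\nu\leq v(1)$, we could compute $\nu$ to any precision, contradicting Theorem 15. ∎
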